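# Data-driven Regret Certificates: Optimal Contextual Bandits without Knowing the Size of the Policy Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret guarantees for contextual bandits are stated in terms of the complexity of the policy class, and the algorithms that attain them take this complexity as an input. We ask whether a learner can instead certify its regret from its own logs, and what this costs. We first show that one fixed certificate, a maximum of pointwise confidence bounds, is *complete*. After noise is added to the feedback, it recovers any algorithm's high-confidence guarantee against adaptive losses, up to a constant factor and a sampling term. We then use certificates to steer exploration in the stochastic setting. The resulting oracle-efficient algorithm needs neither realizability nor a complexity input, and it attains and certifies the optimal rate $\sqrt{KT\log|\Pi|}$. It also adapts to the entropy of the near-optimal policies, which can improve that rate polynomially. A lower bound shows that it is minimax optimal, up to one logarithm, simultaneously over entropy profiles.

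## 1 Introduction

This paper studies a "regret certification problem". A learner plays a contextual bandit with $K$ arms for $T$ rounds and competes with a policy class $\Pi$. Using its logs and maximizations over $\Pi$, it must report a number that exceeds its regret with high probability. It is told nothing about the size of $\Pi$. How small can this number be?

**Example 1: Auditing a Deployed Algorithm.** An algorithm was tuned with a guess for $\log|\Pi|$, and its guarantee holds only if the guess was large enough. Its regret is not observable, because the losses of unplayed arms are missing. An auditor would like to confirm the guarantee from the logs without studying the algorithm.

**Example 2: Setting the Exploration Rate.** Oracle-efficient algorithms force exploration at a rate that grows with $\log|\Pi|$. Too small a value voids the guarantee. Even the correct value is wasteful when most policies are far from optimal.

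Krishnamurthy, Lyubarskaja, Brunskill and Athey (2024) observe that a maximum of pointwise confidence bounds is valid with no complexity correction. They propose this *error estimation* principle as a replacement for complexity inputs in contextual bandits. Their pipeline bounds the variance of evaluating the optimal policy by data-dependent quantities, but it does not yield a regret rate. This leaves the question of whether the replacement loses anything against an analysis that knows the complexity.

**Contributions.**

(i) **Error estimation is complete.** Suppose an algorithm has regret $R$ against adaptive losses, with failure probability polynomially small in $|\Pi|$. After noise is added to its feedback, a universal certificate is $O(R+\sqrt{T\log|\Pi|})$, ignoring confidence terms (Theorem 2.4). The complexity input can therefore be removed from any such algorithm (Corollary 2.5).

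(ii) **Optimal regret with no complexity input.** In the stochastic setting, $\tilde O(\sqrt{KT})$ classification oracle calls suffice to attain and certify regret $O(\sqrt{KT\log(|\Pi|\log T/\delta)})$ (Theorem 3.1). Infinite classes are covered as well.

(iii) **Automatic localization.** If $h(r)$ bounds the entropy of the $r$-optimal policies, the same algorithm certifies regret $\tilde O(\sup_r\min\{Tr,Kh(r)/r\})$ without knowing $h$ (Corollary 3.2).

(iv) **A matching lower bound.** No algorithm improves on (iii) by more than a logarithm, even one that knows $h$ and can enumerate $\Pi$ (Theorem 3.4).

### 1.1 Related Work

The closest **oracle-efficient algorithms** are those of Dudík et al. (2011) and Agarwal et al. (2014). The latter has regret $O(\sqrt{KT\log(T|\Pi|/\delta)})$ with $\tilde O(\sqrt{KT/\log|\Pi|})$ calls, and computes its exploration rate from $|\Pi|$. We borrow from these papers the variance constraints that relax with a policy's gap, the logarithmic potential, and the sparsification of mixtures. Recent work gives first-order bounds (arXiv:2612.44162) and handles adversarial losses (Banihashem and Hajiaghayi, 2026). Both results are stated in terms of the global $\log|\Pi|$, and the second is given a bound on it. We know of no earlier oracle-efficient algorithm with property (ii) or (iii).

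Treating each guess for $\log|\Pi|$ as a base learner leads to **model selection** (Agarwal et al., 2017). The resulting bounds scale with $\log|\Pi|$ rather than its square root, and Marinov and Zimmert (2021) show that such a loss is unavoidable for nested classes. Our problem differs because the comparator class is fixed and can be optimized over.

**Certificates** appear in model-based reinforcement learning (Dann et al., 2019). Our pointwise bound uses the implicit exploration estimator (Kocák et al., 2014; Neu, 2015). Restarting when an estimate crosses a threshold goes back to Exp3.1 (Auer et al., 2002). Our completeness proof uses a change of measure of the kind found in high-probability lower bounds (Gerchinovitz and Lattimore, 2016), here to obtain an upper bound.

**Localization** is classical in supervised learning (Koltchinskii, 2011), and our Lemma A.1 is a variant of offset symmetrization (Liang et al., 2015). For **lower bounds** without localization, see Agarwal et al. (2012) for stochastic contexts, and Ito (2024) and Chase et al. (2025) for the sharp order with expert advice. Our hard instance uses coordinate policies, as do Marinov and Zimmert (2021).

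## 2 Regret Certification Theory

We define the certificate (Section 2.1), prove that it is complete (Section 2.2), and use it to tune arbitrary algorithms (Section 2.3). Throughout, $K\ge2$, $T\ge4$ and $0<\delta\le1/4$.

### 2.1 Problem Setup

Fix a law for the context sequence, for instance i.i.d. or deterministic. Round $t$ has three steps.

- The learner sees $x_t$ and announces a distribution $p_t$ on $[K]$.
- A **loss rule** selects $\ell_t\in[0,1]^K$. It may randomize and may depend on the past, $x_t$ and $p_t$.
- The learner draws $a_t\sim p_t$ and sees $\ell_t(a_t)$.

The class $\Pi$ is a countable set of maps from contexts to arms. The regret against $\pi$ is
$$\mathrm{Reg}_t(\pi)=\sum_{\tau\le t}\big(\ell_\tau(a_\tau)-\ell_\tau(\pi(x_\tau))\big).$$
For a policy $\pi$ and $\gamma>0$, write
$$q_t=p_t(\pi(x_t)),\qquad z_t=\frac{\ell_t(a_t)\mathbf 1\{a_t=\pi(x_t)\}}{q_t+\gamma},\qquad b_t=\frac{\gamma}{q_t+\gamma}.$$
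Let $\hat L_{t,\gamma}(\pi)=\sum_{\tau\le t}z_\tau$ and $W_{t,\gamma}(\pi)=\sum_{\tau\le t}b_\tau$. The second sum measures how much the learner has neglected $\pi$. Let $\mathbb E_t$ average over $a_t$ alone. The following estimates are standard.

**Lemma 2.1 (Pointwise Moment Bounds).**
$$\mathbb E_te^{\gamma z_t}\le1+\gamma\ell_t(\pi(x_t)),\qquad \mathbb E_te^{-\gamma z_t}\le\exp\big(-\gamma\ell_t(\pi(x_t))+\tfrac32\gamma b_t\big).$$

*Proof.* The first bound is trivial if $q_t=0$. Otherwise put $w=\gamma\ell_t(a_t)\mathbf 1\{a_t=\pi(x_t)\}/q_t$, and note that $\gamma z_t\le w/(1+w)\le\log(1+w)$. For the second, combine $e^{-v}\le1-v+v^2/2$ for $v\ge0$ with $\mathbb E_tz_t\ge\ell_t(\pi(x_t))-b_t$ and $\gamma\mathbb E_tz_t^2\le b_t$. ∎

With $\Gamma=\{2^{-k}:0\le k\le\lceil\log_2T\rceil\}$, define
$$\hat u_t(\pi)=\sum_{\tau\le t}\ell_\tau(a_\tau)-\max_{\gamma\in\Gamma}\Big[\hat L_{t,\gamma}(\pi)-\frac{\log(|\Gamma|/\delta)}{\gamma}\Big]_+,\qquad \hat\xi_t=\max_{\pi\in\Pi}\hat u_t(\pi).\tag{1}$$
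This is the construction of Krishnamurthy et al. (2024), applied to regret. The class enters only through the last maximum.

**Lemma 2.2 (Validity).** For every learner, loss rule and fixed $\pi\in\Pi$, with probability at least $1-\delta$ we have $\mathrm{Reg}_t(\pi)\le\hat\xi_t$ for all $t\le T$.

*Proof.* By Lemma 2.1, $\exp(\gamma\sum_{\tau\le t}[z_\tau-\ell_\tau(\pi(x_\tau))])$ is a supermartingale. Ville's inequality and a union bound over $\Gamma$ give $\mathrm{Reg}_t(\pi)\le\hat u_t(\pi)$ for all $t$. ∎

The fixed comparator can be the optimal policy of a stochastic problem. It can also be the best policy in hindsight for a fixed sequence of contexts and losses.

### 2.2 Main Insight: High-Confidence Guarantees Are Certifiable

We assume nothing about how the audited algorithm works, only that it has a guarantee.

**Definition 2.3 (Reliable Algorithm).** For $R\ge0$, an algorithm is *$(R,\beta)$-reliable* if $\Pr(\mathrm{Reg}_T(\pi)>R)\le\beta$ for every $\pi\in\Pi$ and every loss rule.

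Reliability also gives $\Pr(\max_{t\le T}\mathrm{Reg}_t(\pi)>R)\le\beta$, since a loss rule can switch to zero losses after the first crossing. For example, Exp4.P is reliable with $R=O(\sqrt{KT\log(|\Pi|/\beta)})$ (Beygelzimer et al., 2011).

The **dithered** version of an algorithm receives, in place of $\ell_t(a_t)$, a random bit with mean $\frac12+\frac18\ell_t(a_t)$. Regret and the certificate are still computed from the true losses.

**Theorem 2.4 (Completeness of Error Estimation).** Let $\Pi$ be finite and $D\ge\log(|\Pi||\Gamma|/\delta)$. Suppose $\mathcal A$ is $(R,e^{-8D})$-reliable. Then under every loss rule, with probability at least $1-4\delta$, the dithered version of $\mathcal A$ satisfies
$$\hat\xi_t\le8R+22\sqrt{TD}\qquad\text{for all }t\le T.$$

The idea is that a large certificate points to a policy that has been neglected. An adversary could then have improved that policy almost undetectably, which reliability forbids.

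*Proof.* **Step 1: Bounding the certificate by neglect.** Apply the second bound of Lemma 2.1, Ville's inequality, and a union bound over $\Pi\times\Gamma$. With probability at least $1-\delta$, for all $t,\pi,\gamma$,
$$\hat L_{t,\gamma}(\pi)\ge\sum_{\tau\le t}\ell_\tau(\pi(x_\tau))-\tfrac32W_{t,\gamma}(\pi)-D/\gamma.$$
On this event,
$$\hat u_t(\pi)\le\mathrm{Reg}_t(\pi)+\tfrac32W_{t,\gamma}(\pi)+2D/\gamma.\tag{2}$$

**Step 2: Improving one policy.** Fix $(\pi,\gamma)$. Under the true law $\mathbb P$, we may regard $\mathcal A$ as facing a loss vector $y_t$ of independent bits with means $\bar y_t(a)=\frac12+\frac18\ell_t(a)$. Define $\mathbb P'$ by the same mechanism, except that the mean of $y_t(\pi(x_t))$ is lowered by
$$\theta_t=\tfrac14b_t\,\mathbf 1\{\gamma W_{t,\gamma}(\pi)\le16D\}.$$
This is a legitimate loss rule, because $\theta_t$ is known once $p_t$ is announced. Let $E$ be the event that, for some $t\le T$,
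$$\sum_{\tau\le t}\big[y_\tau(a_\tau)-\bar y_\tau(\pi(x_\tau))+\theta_\tau\big]>R+2\sqrt{TD}.$$
On $E$, either the regret of $\mathcal A$ on the bits exceeds $R$, or $\sum_{\tau\le t}y_\tau(\pi(x_\tau))$ exceeds the sum of its $\mathbb P'$-conditional means by $2\sqrt{TD}$. Reliability and the maximal Azuma–Hoeffding inequality give $\mathbb P'(E)\le2e^{-8D}$.

**Step 3: Changing measure.** The event $E$ is determined by the transcript $(x_t,p_t,\ell_t,a_t,y_t(a_t))_{t\le T}$. Let $M=d\mathbb P/d\mathbb P'$ on this transcript together with the internal randomness of $\mathcal A$. It is a product of Bernoulli likelihood ratios over the rounds with $a_t=\pi(x_t)$.

The lowered mean lies in $[\frac14,\frac58]$. Hence the factor for round $t$ has conditional second moment at most $1+\frac{16}3q_t\theta_t^2$ under $\mathbb P'$. Since $q_tb_t\le\gamma$, the definition of $\theta_t$ gives $\sum_t\frac{16}3q_t\theta_t^2\le\frac{16}3D$ surely. So $\mathbb E'M^2\le e^{16D/3}$, and by Cauchy–Schwarz,
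$$\mathbb P(E)\le\big(2e^{-8D}e^{16D/3}\big)^{1/2}\le2e^{-D}.$$

With probability at least $1-2\delta$, the event $E$ therefore fails for every $(\pi,\gamma)$. With probability at least $1-\delta$, we also have $\sum_{\tau\le t}[y_\tau(a_\tau)-\bar y_\tau(a_\tau)]\ge-\sqrt{TD/2}$ for all $t$. Combining these and multiplying by 8 gives
$$\mathrm{Reg}_t(\pi)+2W_{t,\gamma}(\pi)\le8R+22\sqrt{TD}\quad\text{whenever }\gamma W_{t,\gamma}(\pi)\le16D.\tag{3}$$

**Step 4: Choosing the scale.** If $t<8D$, then $\hat u_t(\pi)\le t\le\sqrt{8TD}$. Otherwise consider $\gamma W_{t,\gamma}(\pi)$ as a function of $\gamma\in\Gamma$. It is at most $1<4D$ at the smallest $\gamma$, and at least $t/2\ge4D$ at $\gamma=1$. It grows by a factor of at most 4 when $\gamma$ doubles. So it lies in $[4D,16D]$ for some $\gamma$, and for that $\gamma$,
$$\hat u_t(\pi)\overset{(i)}\le\mathrm{Reg}_t(\pi)+2W_{t,\gamma}(\pi)\overset{(ii)}\le8R+22\sqrt{TD}.$$
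Step (i) uses (2) and $2D/\gamma\le W_{t,\gamma}(\pi)/2$. Step (ii) is (3). ∎

### 2.3 Removing the Complexity Input

**Corollary 2.5 (Black-Box Tuning).** Let $\Pi$ be finite and the contexts i.i.d. Suppose $\mathcal A_d$ is $(R(d),e^{-8d})$-reliable whenever $d\ge\log|\Pi|$, for a known function $R\ge0$. For $d=1,2,4,\dots$, run the dithered $\mathcal A_d$ until its certificate exceeds $8R(d)+22\sqrt{Td}$. The certificate is computed from the current segment, with $\delta/d$ in place of $\delta$.

Put $D=\log(|\Pi||\Gamma|/\delta)$. For each $\pi\in\Pi$, with probability at least $1-6\delta$,
$$\mathrm{Reg}_T(\pi)\le\sum_{d=2^i\le4D}\big(8R(d)+23\sqrt{Td}\big).$$

*Proof.* By Lemma 2.2, all certificates are valid with probability at least $1-2\delta$. Each segment then contributes at most its threshold plus one. The least power of two $d\ge2D$ satisfies $d\ge D+\log d$. By Theorem 2.4, its segment is abandoned with probability at most $4\delta$. ∎

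If $R(d)$ is proportional to a fixed positive power of $d$, the sum is $O(R(D)+\sqrt{TD})$.

## 3 Application to Oracle-Efficient Contextual Bandits

Section 2 requires a base algorithm that withstands adaptive losses, and the objective in (1) is nonlinear. For stochastic problems we now build a self-certifying algorithm from linear objectives alone.

Let $(x_t,\ell_t)$ be i.i.d., and let $L(\pi)=\mathbb E\,\ell(\pi(x))$. Assume the minimum $L^*$ over $\Pi$ is attained at $\pi^*$, and put $\Delta(\pi)=L(\pi)-L^*$. These functions extend linearly to mixtures of policies. Regret is now measured by
$$\overline{\mathrm{Reg}}_t=\sum_{\tau\le t}\ell_\tau(a_\tau)-tL^*.$$

The class is accessed only through a **classification oracle**. Given pairs $(x_i,c_i)$ with $c_i\in\mathbb R^K$, it returns a policy minimizing $\sum_ic_i(\pi(x_i))$.

The analysis uses the **entropy profile**
$$H(r)=\log\mathbb E\,\big|\{(\pi(x_1),\dots,\pi(x_{2T})):\pi\in\Pi,\ \Delta(\pi)\le r\}\big|.$$
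It is at most $\log|\Pi|$, and it depends on the unknown losses.

### 3.1 A Recipe for Self-Certifying Exploration

The algorithm keeps a lower confidence bound $\underline L$ on $L^*$ and charges each round its loss in excess of $\underline L$. If the charges outrun a budget, it doubles the budget and starts over.

**Algorithm 1.** The inputs are $K,T,\delta$ and $\alpha\in(0,1]$. Let $J=\log_2(2T)$, $\Lambda=\log(34J^2/\delta)$ and $B_0=1100K\Lambda$.

Until round $T$, perform *runs* with budgets $B=B_0,2B_0,4B_0,\dots$. A run sets $\underline L=0$ and performs the following *epoch* for $\epsilon=1,\frac12,\frac14,\dots$.

1. **Set the scale.** Put $\mu=\epsilon/K$, $\gamma=\mu/1100$ and $n=\lceil B\epsilon^{-1-\alpha}\rceil$. If $n\gamma\epsilon<\Lambda$, end the run.

2. **Build the exploration policy.** If $\epsilon=1$, let $p$ be uniform. Otherwise let $\hat L$ and $\hat P$ be the loss estimate and the empirical context distribution of the previous epoch. Put $m=\lceil\mu^{-1}\log(1+\mu^{-1})\rceil$ and $v_1\equiv0$. For $j=1,\dots,m$, compute
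$$\pi_j\in\arg\min_{\pi\in\Pi}\Big\{\hat L(\pi)-\hat P\frac{\mu}{\mu+v_j(x,\pi(x))}\Big\},$$
$$v_{j+1}(x,a)=(1-\mu)v_j(x,a)+\mu\mathbf 1\{\pi_j(x)=a\}.$$
Let $\nu$ be the uniform mixture of $\pi_1,\dots,\pi_m$, and set $p(a|x)=(1-\epsilon)\nu(a|x)+\mu$.

3. **Play and charge.** Play $p$ for $n$ rounds, charging $\ell_t(a_t)-\underline L$ in round $t$. End the run as soon as this epoch's total charge exceeds $21n\epsilon$.

4. **Estimate the error.** From this epoch's rounds, set
$$\hat L(\pi)=\frac1n\sum_t\frac{\ell_t(a_t)\mathbf 1\{a_t=\pi(x_t)\}}{p(a_t|x_t)+\gamma},\qquad \underline L=\min_{\pi\in\Pi}\hat L(\pi)-\epsilon.$$

The reported certificate $\hat\zeta_t$ is the sum of all charges up to round $t$. Each minimization is one oracle call.

### 3.2 Localized Regret Certificates

**Theorem 3.1 (Certified Regret without Class Complexity).** Fix $\epsilon_0\in(0,1]$, which is not given to the algorithm, and let
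$$\Phi=T\epsilon_0+K\sup_{\epsilon_0\le r\le1}\Big(\frac r{\epsilon_0}\Big)^{\alpha}\frac{H(r)+\Lambda}{r}.$$
Algorithm 1 makes $O(\sqrt{KT}\log^2T)$ oracle calls. For an absolute constant $C$, with probability at least $1-\delta$,
$$\overline{\mathrm{Reg}}_t\le\hat\zeta_t\le C\Phi/\alpha\qquad\text{for all }t\le T.$$

The proof is in Appendix B. To interpret the bound, define
$$\rho(h)=\sup_{0<r\le1}\min\{Tr,\ Kh(r)/r\}.$$

**Corollary 3.2.** Let $h\ge H+\Lambda$ on $(0,1]$. With probability at least $1-\delta$, the regret and the certificate are at most

- (a) $O(\rho(h)\log T)$, if $\alpha=1/\log T$;
- (b) $O(\rho(h))$, if $\alpha=\frac12$ and $h(r)/\sqrt r$ is nonincreasing.

In particular, $\alpha=\frac12$ gives $O(\sqrt{KT(H(1)+\Lambda)})$.

*Proof.* Put $\epsilon_0=2\rho(h)/T$. If $\epsilon_0>1$, use $\hat\zeta_t\le2T$. Otherwise every $r\ge\epsilon_0$ has $Tr>\rho(h)$, and hence $Kh(r)/r\le\rho(h)$.

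For (a), taking $r=1/T$ shows $\rho(h)\ge1$, so $(r/\epsilon_0)^\alpha\le e$ for all $r\le1$. For (b), $(r/\epsilon_0)^{1/2}h(r)/r$ is largest at $r=\epsilon_0$. The last claim is (b) with constant $h$. ∎

For a finite class, this is contribution (ii). For a class of Natarajan dimension $d$, Natarajan's lemma gives $H(1)\le d\log(2TK^2)$.

**Remark 3.3 (Better than Knowing $|\Pi|$).** Fix $K$ and let $\log|\Pi|=\sqrt T$. Suppose all but polynomially many policies are suboptimal by a constant, as is uniform play. Corollary 3.2(a) certifies regret $\tilde O(\sqrt T)$. The algorithm of Agarwal et al. (2014), given the true $|\Pi|$, pays order $T^{3/4}$ for its forced exploration alone.

### 3.3 Optimality across Entropy Profiles

**Theorem 3.4 (Localized Lower Bound).** Let $h\ge24\log K$ be nondecreasing, and let $0<r\le\frac14$. There is a finite class $\Pi$ such that every algorithm, even one that knows $\Pi$ and $h$, has
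$$\mathbb E\,\overline{\mathrm{Reg}}_T\ge2^{-10}\min\{Tr,\ Kh(r)/r\}$$
on some instance with $H\le h$.

The proof is in Appendix C. Now take any nondecreasing $h\ge24\log(KT)$ that is constant on $[\frac14,1]$. By Theorem 3.4, the minimax expected regret over instances with $H\le h$ is at least $2^{-12}\rho(h)$.

With $\delta=1/T$ we have $\Lambda\le h$, so Corollary 3.2 applies to $2h$. A single algorithm is therefore within $O(\log T)$ of minimax for all these profiles at once. With $\alpha=\frac12$, it is within a constant for those with $h(r)/\sqrt r$ nonincreasing.

## 4 Conclusion

Maximizing pointwise bounds was proposed as a valid substitute for complexity bounds. In contextual bandits, the substitute loses very little. It recovers the guarantee of any reliable algorithm, and as a guide to exploration it attains localized minimax rates without being told the entropy profile.

**Limitations:** Both certificates need exact optimization over $\Pi$. Theorem 2.4 requires a finite class, dithered feedback, and a guarantee against losses that may depend on $p_t$. Under adaptive losses, validity holds for each fixed comparator, not for the random best policy in hindsight. We have not optimized the constants, and we do not know whether the logarithm in Corollary 3.2(a) is necessary.

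## References

- Agarwal, Dudík, Kale, Langford, Schapire. Contextual bandit learning with predictable rewards. AISTATS 2012.
- Agarwal, Hsu, Kale, Langford, Li, Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. ICML 2014.
- Agarwal, Luo, Neyshabur, Schapire. Corralling a band of bandit algorithms. COLT 2017.
- Auer, Cesa-Bianchi, Freund, Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- Banihashem, Hajiaghayi. Near-optimal regret for oracle-efficient adversarial contextual bandits. arXiv:2611.17109, 2026.
- Beygelzimer, Langford, Li, Reyzin, Schapire. Contextual bandit algorithms with supervised learning guarantees. AISTATS 2011.
- Chase, Ito, Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. Preprint, 2025.
- Dann, Li, Wei, Brunskill. Policy certificates: Towards accountable reinforcement learning. ICML 2019.
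- Dudík, Hsu, Kale, Karampatziakis, Langford, Reyzin, Zhang. Efficient optimal learning for contextual bandits. UAI 2011.
- Gerchinovitz, Lattimore. Refined lower bounds for adversarial bandits. NeurIPS 2016.
- Ito. On the minimax regret for contextual linear bandits and multi-armed bandits with expert advice. NeurIPS 2024.
- Kocák, Neu, Valko, Munos. Efficient learning by implicit exploration in bandit problems with side observations. NeurIPS 2014.
- Koltchinskii. *Oracle Inequalities in Empirical Risk Minimization and Sparse Recovery Problems.* Springer, 2011.
- Krishnamurthy, Lyubarskaja, Brunskill, Athey. Data-driven error estimation: Excess risk bounds without class complexity as input. arXiv:2405.04636, 2024.
- Liang, Rakhlin, Sridharan. Learning with square loss: Localization through offset Rademacher complexity. COLT 2015.
- Marinov, Zimmert. The Pareto frontier of model selection for general contextual bandits. NeurIPS 2021.
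- Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. NeurIPS 2015.
- *Oracle-efficient first-order regret bounds for general agnostic contextual bandits.* arXiv:2612.44162.

---

Appendix A proves a deviation inequality. Appendix B uses it to prove Theorem 3.1, and Appendix C proves Theorem 3.4.

## A A Deviation Inequality with Individual Penalties

Let $S,S'$ be independent i.i.d. samples of size $n$ from $P$, and let $\hat P$ be the empirical measure of $S$.

**Lemma A.1.** Let $\mathcal G$ be a countable family of functions with $|g|\le1/(4\lambda)$ and penalties $c_g\ge0$. For each distinct restriction $\omega$ of a member of $\mathcal G$ to $(S,S')$, let $c_\omega$ be the infimum of $c_g$ over members with that restriction. Put $\Sigma=\sum_\omega e^{-\lambda nc_\omega}$. Then
$$\Pr\big(\exists g:\ |\hat Pg-Pg|>12\lambda Pg^2+c_g\big)\le8\,\mathbb E\min\{1,\Sigma\}.$$

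*Proof.* We bound the upper deviation by $4\,\mathbb E\min\{1,\Sigma\}$. The lower deviation follows by replacing $g$ with $-g$.

Write $y_i,y_i'$ for the values of $\lambda g$ on $S,S'$. Let $\chi(y)=y+8y^2$, so that $|\chi(y)|\le3|y|$ when $|y|\le\frac14$. For fixed $g$, Cantelli's inequality shows that with probability at least $\frac12$,
$$\sum_i\chi(y_i')\le n\mathbb Ey+8n\mathbb Ey^2+3\sqrt{n\mathbb Ey^2}\le n\mathbb Ey+12n\mathbb Ey^2+\tfrac9{16}.$$
Apply this, conditionally on $S$, to the first $g$ that violates the upper bound. The probability of a violation is then at most
$$2\Pr\Big(\exists g:\ \sum_i(y_i-\chi(y_i'))>\lambda nc_g-\tfrac9{16}\Big).\tag{4}$$

For $|y|,|y'|\le\frac14$ we have $e^{-8y^2}\le1-6y^2$, $e^{y-y'}\ge\frac12$ and $\cosh(y-y')\le1+\frac34(y-y')^2$. Hence
$$\tfrac12\big(e^{y-\chi(y')}+e^{y'-\chi(y)}\big)\le\cosh(y-y')-\tfrac32(y^2+y'^2)\le1.$$
Swap each pair of sample points independently with probability $\frac12$. This preserves the joint law and $\Sigma$. Conditionally on the pairs, Markov's inequality and a union bound over $\omega$ bound the probability in (4) by $\min\{1,e^{9/16}\Sigma\}\le2\min\{1,\Sigma\}$. ∎

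## B Proof of Theorem 3.1

For the analysis, extend every interrupted epoch to $n$ rounds with fresh virtual samples. Given the past, each epoch's sample is then i.i.d. Let $V(p,\pi)=\mathbb E[1/p(\pi(x)|x)]$.

Call an epoch with parameter $\epsilon$ **accurate** if the following two conditions hold.

**(A1)** $|\hat L(\pi)-L(\pi)|\le\frac12(\epsilon+\Delta(\pi))$ for all $\pi\in\Pi$.

**(A2)** With $s=2K/\epsilon$, for all $\pi_0',\dots,\pi_s'\in\Pi$, the function
$$g(x)=\frac{s}{1+\#\{1\le i\le s:\pi_i'(x)=\pi_0'(x)\}}$$
satisfies $Pg\le2\hat Pg+\frac12\sum_{i=0}^s(\epsilon+\Delta(\pi_i'))$.

### B.1 Accuracy Gives Good Exploration

**Lemma B.1.** Suppose $\epsilon\le\frac12$ and the preceding epoch was accurate. Then
$$\mu V(p,\pi)\le68(\epsilon+\Delta(\pi))\qquad\text{for all }\pi\in\Pi,\tag{5}$$
and Step 3 ends the run with conditional probability at most $e^{-\Lambda}$.

*Proof.* **The empirical guarantee.** Fix $x$. Let $\Psi_j=\sum_a\log(\mu+v_j(x,a))$ and $\beta_j=\mu/(\mu+v_j(x,\pi_j(x)))\in(0,1]$.

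An update multiplies each $\mu+v_j(x,a)$ by at least $1-\mu$. For $a=\pi_j(x)$, the factor is at least $(1-\mu)(1+\beta_j)$. Thus $\Psi_{j+1}-\Psi_j\ge-2K\mu+\beta_j/2$. Since $\Psi_{m+1}-\Psi_1\le K\log(1+1/\mu)\le K\mu m$, we get
$$\frac1m\sum_j\beta_j\le6K\mu=6\epsilon.$$

Unrolling the recursion also gives $\frac1m\sum_{j\le m}v_j(x,a)\le\nu(a|x)$. Put $w_\pi(x)=1/(\mu+\nu(\pi(x)|x))$. Average the optimality inequalities for $\pi_1,\dots,\pi_m$ and apply Jensen's inequality to obtain
$$\hat L(\nu)+\mu\hat Pw_\pi\le\hat L(\pi)+6\epsilon.$$
The preceding epoch had parameter $2\epsilon$, so (A1) turns this into
$$\tfrac12\Delta(\nu)+\mu\hat Pw_\pi\le\tfrac32\Delta(\pi)+8\epsilon.\tag{6}$$

**Passing to the population.** Apply (A2) for the preceding epoch, where $s=1/\mu$. Take $\pi_0'=\pi$, draw $\pi_1',\dots,\pi_s'$ independently from $\nu$, and average. For $X\sim\mathrm{Bin}(s,v)$,
$$\frac1{\mu+v}\le\mathbb E\frac s{1+X}\le\min\{s,1/v\}\le\frac2{\mu+v}.$$
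Consequently,
$$\mu Pw_\pi\le4\mu\hat Pw_\pi+\mu(\epsilon+\Delta(\pi))+\epsilon+\Delta(\nu)\le34(\epsilon+\Delta(\pi)),$$
where the last step uses (6). Since $p\ge(\nu+\mu)/2$, inequality (5) follows.

**The charges.** Taking $\pi=\pi^*$ in (6) gives $\Delta(\nu)\le16\epsilon$. The mean loss of $p$ is therefore at most $L^*+17\epsilon$. By (A1), $\underline L\ge L^*-3\epsilon$, so the mean charge is at most $20\epsilon$.

By the maximal Hoeffding inequality, a partial sum of charges exceeds $21n\epsilon$ with probability at most $e^{-2n\epsilon^2}$. This is at most $e^{-\Lambda}$, because $n\gamma\epsilon\ge\Lambda$ and $\gamma\le\epsilon$. ∎

When $\epsilon=1$, inequality (5) holds because $V=K$, and neither Step 1 nor Step 3 can end the run.

### B.2 Good Exploration Gives Accuracy

**Lemma B.2.** Suppose an epoch satisfies (5), has $n\le T$, and
$$n\gamma\ge32\,\frac{H(r)+\Lambda}r\qquad\text{for all }r\in[\epsilon,1].\tag{7}$$
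Then it is accurate with conditional probability at least $1-32e^{-\Lambda}$.

*Proof.* For each restriction $\omega$ of a policy to $2n$ i.i.d. contexts, let $\Delta_\omega$ be the infimum of the gaps of the policies with that restriction. Put
$$Z=\sum_\omega\exp\big(-n\gamma(\epsilon+\Delta_\omega)/16\big).$$
Apply (7) at $r=\min\{j\epsilon,1\}$ and at $r=\epsilon$. Since $H$ is constant on $[1,\infty)$, this gives $n\gamma j\epsilon/16\ge H(j\epsilon)+j\Lambda$ for every integer $j\ge1$. Grouping the restrictions by $\Delta_\omega\in[(j-1)\epsilon,j\epsilon)$, we obtain
$$\mathbb EZ\le\sum_{j\ge1}e^{H(j\epsilon)-n\gamma j\epsilon/16}\le2e^{-\Lambda}.$$

For (A1), apply Lemma A.1 to the summands $g_\pi$ of $\hat L(\pi)$, with $\lambda=\gamma/4$ and $c_\pi=(\epsilon+\Delta(\pi))/4$. Here $\Sigma\le Z$, $Pg_\pi^2\le V(p,\pi)$ and $|Pg_\pi-L(\pi)|\le\gamma V(p,\pi)$. Except with probability $16e^{-\Lambda}$, for all $\pi$,
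$$|\hat L(\pi)-L(\pi)|\le4\gamma V(p,\pi)+c_\pi\le\tfrac12(\epsilon+\Delta(\pi)).$$
The last step uses (5) and $4\cdot68/1100\le\frac14$.

For (A2), apply Lemma A.1 with $\lambda=1/(24s)=\mu/48$ and $c_g=\frac14\sum_{i=0}^s(\epsilon+\Delta(\pi_i'))$. Since $0\le g\le s$, we have $12\lambda Pg^2\le Pg/2$. The deviation bound of that lemma therefore implies (A2).

The restriction of $g$ is determined by the restrictions of its $s+1$ policies, and $\lambda/4\ge\gamma/16$. Hence $\Sigma\le Z^{s+1}$, and so $\min\{1,\Sigma\}\le Z$. The failure probability is again at most $16e^{-\Lambda}$. ∎

### B.3 Completing the Proof

Budgets double, and an epoch has length at least $B/\epsilon$. So there are at most $J$ runs, each of which plays at most $J$ epochs.

**Validity.** Every played epoch has $n\gamma\epsilon\ge\Lambda$. By Lemma 2.1 and Markov's inequality, $\hat L(\pi^*)>L^*+\epsilon$ has conditional probability at most $e^{-\Lambda}$. Except with probability $J^2e^{-\Lambda}$, every value of $\underline L$ is therefore at most $L^*$. This gives $\overline{\mathrm{Reg}}_t\le\hat\zeta_t$ for all $t$, whether or not any epoch is accurate.

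**A sufficient budget.** Let $c_0=35200$, and let $B^*$ be the least budget that is at least $c_0\epsilon_0^\alpha\Phi$. Taking $r=1$ in the definition of $\Phi$ shows that $\epsilon_0^\alpha\Phi\ge K\Lambda$. Hence $B^*\le2c_0\epsilon_0^\alpha\Phi$. The run with budget $B^*$ has three properties.

- If $\epsilon_0\le\epsilon\le r\le1$, then $n\gamma\ge B^*\epsilon^{-\alpha}/(1100K)\ge32(\epsilon_0/r)^\alpha\Phi/K$. So (7) holds.
- If $\epsilon\ge\epsilon_0/2$, then $n\gamma\epsilon\ge16\epsilon_0\Phi/K\ge\Lambda$. So Step 1 does not end the run.
- If $\epsilon<\epsilon_0$, then $n>\Phi/\epsilon_0\ge T$. So the epoch cannot be completed.

Apply Lemmas B.2 and B.1 alternately, starting from $\epsilon=1$. If this run is reached, it lasts until round $T$ except with probability $33Je^{-\Lambda}$. The total failure probability is at most $34J^2e^{-\Lambda}=\delta$.

**Size of the certificate.** Each charge is at most 2. An epoch therefore contributes at most $21n\epsilon+2\le46B\epsilon^{-\alpha}$.

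If the last played epoch of a run has $\epsilon<1$, its predecessor was completed, so $B\epsilon^{-1-\alpha}\le4T$. Since $1-2^{-\alpha}\ge\alpha/2$, the run contributes at most
$$\frac{92}\alpha B\epsilon^{-\alpha}\le\frac{92}\alpha B^{\frac1{1+\alpha}}(4T)^{\frac\alpha{1+\alpha}}.$$
A run that plays only its first epoch contributes at most $\min\{2B,T\}$, which satisfies the same final bound.

This bound grows by a factor of at least $\sqrt2$ from one run to the next. Its sum over $B\le B^*$ is therefore
$$O(1/\alpha)\,\Phi^{\frac1{1+\alpha}}(T\epsilon_0)^{\frac\alpha{1+\alpha}}=O(\Phi/\alpha).$$

**Oracle calls.** Whenever Step 2 calls the oracle, $n\le4T$ and $n\epsilon^2\ge1100K$. Hence $K\le T$ and $1/\mu\le\sqrt{KT}$. Since $1/\mu$ doubles between epochs, each of the at most $J$ runs makes $O(\sqrt{KT}\log T)$ calls. ∎

## C Proof of Theorem 3.4

Let $N=\lfloor e^{h(r)}\rfloor\ge K^{24}$. Contexts are uniform on $[K]^N$, and $\Pi$ consists of the coordinate policies $\pi_j(x)=x^{(j)}$. Under $\mathbb P_j$, the loss of arm $a$ is Bernoulli with mean $\frac12-2r\mathbf 1\{a=x^{(j)}\}$.

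Every policy other than $\pi_j$ has gap $2r(1-1/K)\ge r$. So $H$ vanishes below $r$ and is at most $h(r)$ elsewhere, which gives $H\le h$. The expected regret is $2r\sum_t\mathbb P_j(a_t\ne x_t^{(j)})$.

Let $\mathbb P_0$ give every arm mean $\frac12$. Let $Z_{j,t}$ be the likelihood ratio of $\mathbb P_j$ to $\mathbb P_0$ on the observations through round $t$. Let $\sigma_j$ be the first $t$ with $Z_{j,t}\ge\sqrt N$.

**Before $\sigma_j$, the best arm is rarely played.** The weights $w_j=Z_{j,t-1}\mathbf 1\{\sigma_j\ge t\}/N$ are determined before $x_t$ is drawn. They satisfy $w_j\le N^{-1/2}$ and $\mathbb E_0\|w\|_1\le1$.

Put $Q_a=\sum_jw_j\mathbf 1\{x_t^{(j)}=a\}$. Given $w$, each $Q_a$ has mean $\|w\|_1/K$, and the variances of the $Q_a$ sum to at most $\|w\|_2^2$. Therefore
$$\frac1N\sum_j\mathbb P_j\big(a_t=x_t^{(j)},\,\sigma_j\ge t\big)=\mathbb E_0Q_{a_t}\le\mathbb E_0\Big[\frac{\|w\|_1}K+\|w\|_2\Big]\le\frac1K+N^{-1/4}\le\frac{33}{32K}.\tag{8}$$

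**The time $\sigma_j$ is late.** Consider the relative entropy of $\mathbb P_j$ to $\mathbb P_0$ up to time $\min\{\sigma_j,n\}$. It equals $\mathbb E_0[Z\log Z]$, where $Z$ is the stopped ratio. Since $z\log z\ge-1/e$, it is at least $\frac12\mathbb P_j(\sigma_j\le n)\log N-1/e$.

By the chain rule, it is also at most $16r^2$ times the expected number of plays of the best arm up to that time. Average over $j$ and use (8). For $n\le K\log N/(256r^2)$, we obtain
$$\frac1N\sum_j\mathbb P_j(\sigma_j\le n)\le\frac{33}{256}+\frac2{e\log N}<0.18.$$

**Conclusion.** In every round $t\le1+K\log N/(256r^2)$, the average probability of playing the best arm is at most $\frac{33}{64}+0.18<\frac34$. Since $\log N\ge h(r)/2$, some $j$ has expected regret at least
$$\frac r2\min\Big\{T,\ \frac{K\log N}{256r^2}\Big\}\ge2^{-10}\min\{Tr,\ Kh(r)/r\}.\qquad∎$$
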